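\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mplus}{\mathcal{M}^+}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\rkhs}{\mathcal{H}}
\newcommand{\mfD}{\mathfrak{D}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\DIV}{div}

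\title{A Short Proof of Evolutionary $\Gamma$-Convergence\\
for Kernel-Approximate Fisher-Rao Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Mielke proved that the gradient systems obtained from the Fisher-Rao
(Hellinger) system by kernel ridge regression satisfy an evolutionary
$\Gamma$-liminf estimate as the ridge parameter vanishes. Their argument rests
on the metric theory of curves in the Hellinger space. We give a short,
self-contained proof that uses none of this theory. Young's inequality with a
test function removes the time derivative from the dissipation functional,
Fatou's lemma passes to the limit, and the Riesz representation theorem restores
the derivative. No compactness argument is needed, and the Hellinger distance
does not appear. The same lines apply to the Wasserstein and
Wasserstein-Fisher-Rao geometries, which the original analysis left aside.
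\end{abstract}

\section{Introduction}
\label{sec:intro}

Since the work of \citet{JKO98} and \citet{Otto01}, a standard way to minimize
an energy $F$ over measures has been to choose a dissipation geometry and follow
the resulting gradient flow. For the Fisher-Rao geometry on non-negative
measures, more properly named after Hellinger, the flow is the reaction equation
\[
  \dot\mu=-\mu\,\xi_\mu,
  \qquad \xi_\mu:=\frac{\delta F}{\delta\mu}[\mu].
\]

\paragraph*{Kernel approximation}
In learning applications the force $\xi_\mu$ is typically fitted by regression.
Ridge regression in a reproducing kernel Hilbert space (RKHS) $\rkhs$ leads to
\begin{equation}
  \label{eq:krr-flow}
  \dot\mu_t=-\mu_t\,r_t,\qquad
  r_t=\argmin_{f\in\rkhs}
  \Bigl\{\|f-\xi_{\mu_t}\|^2_{L^2_{\mu_t}}+\lambda\|f\|^2_\rkhs\Bigr\}.
\end{equation}
\citet{ZM24} identified \eqref{eq:krr-flow} as a gradient flow of the same energy
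in a modified geometry. Their main theorem \citep[Section~5.2]{ZM24} compares its
dissipation functional $\mfD_\lambda$ with the Fisher-Rao functional $\mfD_0$.
If the regularized slopes are weakly lower semicontinuous, then
\begin{equation}
  \label{eq:liminf-intro}
  \mu^\lambda\to\mu
  \quad\Longrightarrow\quad
  \liminf_{\lambda\downarrow0}\mfD_\lambda(\mu^\lambda)\ge\mfD_0(\mu).
\end{equation}
This is the estimate that yields convergence of solutions in the framework of
\citet{SS04} and \citet{Ser11}.

\paragraph*{The metric proof}
The substance of \eqref{eq:liminf-intro} is that the limit curve solves
$\dot\mu=w\mu$ for a growth field $w$ with the right $L^2$ bound. The original
proof, which is the only one we know of, reaches this through the metric speed
$|\mu'|_\FR$. It takes three results as known:
\begin{enumerate}
  \item a weak Arzel\`a-Ascoli theorem for curves of bounded action, of the kind
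  in \citet[Proposition~3.3.1]{AGS08};
  \item lower semicontinuity of $\int|\mu'|^2_\FR\dd t$ under pointwise weak
  convergence, which rests on weak lower semicontinuity of the Hellinger distance;
  \item the equivalence between finite metric action and the growth equation,
  with $|\mu'|_\FR(t)=\|w_t\|_{L^2_{\mu_t}}$. One direction is needed for the
  approximating curves and the other for the limit. This can be extracted from
  \citet{LMS18}, and a direct proof was later given by
  \citet[Theorem~2.2]{Mie25}.
\end{enumerate}

\paragraph*{A direct proof}
In the direct proof of the third result, the growth field comes from the Riesz
theorem, applied to a bound on test functions. Written out in full, the metric
route is therefore
\[
  w^\lambda\ \longrightarrow\ |(\mu^\lambda)'|_\FR
  \ \longrightarrow\ |\mu'|_\FR
  \ \longrightarrow\ \text{bound on test functions}
  \ \longrightarrow\ w .
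\]
We observe that the two metric stages can be deleted. The bound on test
functions holds for $\mu^\lambda$ by Young's inequality. It is \emph{linear in
the curve}, so it passes to the weak limit, together with the slope term, in a
single application of Fatou's lemma. None of the three results above is then
needed.

The individual tools are not new. Writing a kinetic action as a supremum over
test functions goes back at least to \citet{DG87}; see also \citet{BB00}.
Recovering the field by the Riesz theorem is the device of
\citet[Theorem~8.3.1]{AGS08} and \citet{Mie25}. We also keep the idea of
\citet{ZM24} of comparing the slopes by monotonicity in $\lambda$. Our
contribution is the shorter route from these tools to \eqref{eq:liminf-intro}.

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:analysis} states
the theorem and deduces the convergence of solutions. The theorem is proved in
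Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} comments on the
argument. The appendix treats the transport geometries and further literature.

\paragraph*{Notation}
Let $\bar\Omega\subset\R^d$ be closed, not necessarily bounded, and let $\Mplus$
be the set of finite non-negative Borel measures on it. Weak convergence, written
$\wto$, is tested against $C_b(\bar\Omega)$. A \emph{curve} is a Borel map
$[0,T]\ni t\mapsto\mu_t\in\Mplus$ with integrable total mass. We identify it
with the measure $\mathrm{d}\mu=\mathrm{d}\mu_t\dd t$ on
$[0,T]\times\bar\Omega$. Thus $\iint\cdot\dd\mu$ and $L^2(\mu)$ refer to space
and time, whereas $L^2_\rho$ refers to a single $\rho\in\Mplus$. The Fisher-Rao
distance, needed only for the corollary, is normalized by
$\FR^2(p\gamma,q\gamma)=4\int(\sqrt p-\sqrt q)^2\dd\gamma$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Curves and growth fields}

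Let $\calT$ be the linear span of the products $\eta(t)g(x)$ with
$\eta\in C_c^1(0,T)$ and $g\in C_b(\bar\Omega)$.

\begin{definition}[Growth field]
A curve $\mu$ has the \emph{growth field} $w\in L^2(\mu)$ if $\dot\mu=w\mu$ holds
in the weak sense, that is,
\begin{equation}
  \label{eq:growth}
  -\iint\partial_t\varphi\dd\mu=\iint w\varphi\dd\mu
  \qquad\text{for all }\varphi\in\calT .
\end{equation}
\end{definition}

Equivalently, for every $g\in C_b(\bar\Omega)$ the function
$t\mapsto\int g\dd\mu_t$ lies in $W^{1,1}(0,T)$ and has the derivative
$\int gw_t\dd\mu_t$. The field is unique, because \eqref{eq:growth} determines
the signed measure $w\mu$. We record a familiar bound on the mass; compare
\citet[Lemma~4.2]{MV20}.

\begin{lemma}[Mass bound]
\label{lem:mass}
If $\mu$ has the growth field $w$, then for almost every $s$,
\[
  M:=\esssup_t\mu_t(\bar\Omega)\le2\mu_s(\bar\Omega)+T\|w\|^2_{L^2(\mu)} .
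\]
\end{lemma}

\begin{proof}
The choice $g=1$ shows that $M<\infty$ and that, for almost every $s$,
\[
  M-\mu_s(\bar\Omega)\le\iint|w|\dd\mu\le\sqrt{TM}\,\|w\|_{L^2(\mu)}
  \le\tfrac12M+\tfrac12T\|w\|^2_{L^2(\mu)} .\qedhere
\]
\end{proof}

\subsection{Kernel-approximate Fisher-Rao gradient systems}

Let $k$ be a measurable positive definite kernel with separable RKHS $\rkhs$ and
with $\int k(x,x)\dd\rho(x)<\infty$ for $\rho\in\Mplus$. The integral operator
$\K_\rho f=\int k(\cdot,y)f(y)\dd\rho(y)$ is then compact, self-adjoint and
non-negative on $L^2_\rho$ \citep[Theorem~4.27]{SC08}. For $\lambda>0$, the
primal and dual dissipation potentials of \citet{ZM24} are
\begin{equation}
  \label{eq:potentials}
  \begin{aligned}
  \calR_\lambda(\rho,w\rho)
    &=\tfrac12\|w\|^2_{L^2_\rho}
      +\tfrac\lambda2\|\K_\rho^{-1/2}w\|^2_{L^2_\rho},\\
  \calR^*_\lambda(\rho,\xi)
    &=\tfrac12\bigl\langle\xi,(\K_\rho+\lambda)^{-1}\K_\rho\,\xi
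      \bigr\rangle_{L^2_\rho},
  \end{aligned}
\end{equation}
where $\calR_\lambda=\infty$ if $w$ is outside the range of $\K_\rho^{1/2}$. The
Fisher-Rao potentials are $\calR_0(\rho,w\rho)=\frac12\|w\|^2_{L^2_\rho}$ and
$\calR_0^*(\rho,\xi)=\frac12\|\xi\|^2_{L^2_\rho}$. As these formulas presuppose,
$\K_\rho$ is taken to be injective, and the energy $F:\Mplus\to\R$ has a first
variation $\xi_\rho\in L^2_\rho$.

For $\lambda\ge0$ we call $S_\lambda(\rho):=\calR^*_\lambda(\rho,-\xi_\rho)$ the
\emph{slope term}. In an orthonormal eigenbasis $(e_j)$ of $\K_\rho$, with
eigenvalues $\sigma_j>0$, we have
\begin{equation}
  \label{eq:monotone}
  S_\lambda(\rho)=\frac12\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\,
  \langle\xi_\rho,e_j\rangle^2_{L^2_\rho}
  \ \nearrow\ S_0(\rho)
  \qquad\text{as }\lambda\searrow0 .
\end{equation}

\section{Analysis}
\label{sec:analysis}

\subsection{Evolutionary $\Gamma$-convergence as the ridge parameter vanishes}

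For $\lambda\ge0$, the \emph{dissipation functional} of a curve $\mu$ with growth
field $w$ is\footnote{The term of $\calR_\lambda$ that contains
$\K_\rho^{-1/2}$ enters only through its sign. Its time integral may be read as
an upper integral, so its measurability plays no role.}
\[
  \mfD_\lambda(\mu):=\int_0^T
  \bigl(\calR_\lambda(\mu_t,w_t\mu_t)+S_\lambda(\mu_t)\bigr)\dd t .
\]
If $\mu$ has no growth field, then $\mfD_\lambda(\mu):=\infty$.

\begin{theorem}[$\Gamma$-liminf estimate of \citealp{ZM24}]
\label{thm:main}
Assume that $S_\lambda$ is weakly lower semicontinuous on $\Mplus$ for every
$\lambda>0$. Let $0<\lambda_n\to0$, and let $\mu^n$ and $\mu$ be curves with
$\mu^n_t\wto\mu_t$ for almost every $t$. Then
\[
  \liminf_{n\to\infty}\mfD_{\lambda_n}(\mu^n)\ge\mfD_0(\mu).
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
The original proof works with weak convergence at every time, and the original
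statement also assumes bounded energies. Theorem~\ref{thm:main} asks for less on
both counts. The semicontinuity assumption is printed in \citet{ZM24} with
$\calR_\lambda$ in place of $\calR^*_\lambda$. We state it in the form in which
step~(C) of their proof uses it.

The injectivity of $\K_\rho$ is implicit there in the use of $\K_\rho^{-1}$, and
it cannot be omitted. Take $\bar\Omega=[-1,1]$, $k\equiv1$ and
$F(\rho)=\int x\dd\rho$. Then
$S_\lambda(\rho)=\frac12F(\rho)^2/(\rho(\bar\Omega)+\lambda)$ is weakly
continuous and vanishes at $\rho=\delta_{-1}+\delta_1$, whereas $S_0(\rho)=1$.
The estimate thus fails for a constant curve.
\end{remark}

\subsection{Convergence of solutions}

A weakly continuous curve is a \emph{solution} of $(\Mplus,F,\calR_\lambda)$ in
the energy-dissipation sense if
\begin{equation}
  \label{eq:edi}
  F(\mu_T)+\mfD_\lambda(\mu)\le F(\mu_0).
\end{equation}
If $\lambda=0$ and the chain rule
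$F(\mu_T)-F(\mu_0)=\int_0^T\langle\xi_{\mu_t},w_t\rangle_{L^2_{\mu_t}}\dd t$
holds, then \eqref{eq:edi} reads
$\int_0^T\|w_t+\xi_{\mu_t}\|^2_{L^2_{\mu_t}}\dd t\le0$, which is the equation
$\dot\mu=-\mu\,\xi_\mu$.

The next statement is the corollary drawn by \citet{ZM24}. Their passage to the
limit in \eqref{eq:edi} tacitly uses lower semicontinuity of $F$, so we list it
as an assumption.

\begin{corollary}[Limits of approximate flows]
\label{cor:solutions}
Let $F$ and all $S_\lambda$, $\lambda>0$, be weakly lower semicontinuous. Let
$0<\lambda_n\to0$, and let $\mu^n$ be solutions of
$(\Mplus,F,\calR_{\lambda_n})$ such that $\mu^n_t\wto\mu_t$ for every $t$ and
$F(\mu^n_0)\to F(\mu_0)$. Then $\mu$ is absolutely continuous in $(\Mplus,\FR)$
and is a solution of $(\Mplus,F,\calR_0)$.
\end{corollary}

\begin{proof}
By \eqref{eq:edi}, $\limsup_n\mfD_{\lambda_n}(\mu^n)\le F(\mu_0)-F(\mu_T)$. In
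particular $\mfD_{\lambda_n}(\mu^n)\le C$, and Lemma~\ref{lem:mass} bounds all
masses $\mu^n_t(\bar\Omega)$ by one constant $M$. The Cauchy-Schwarz inequality
gives
\[
  \Bigl|\int g\dd(\mu^n_t-\mu^n_s)\Bigr|\le\|g\|_\infty\sqrt{2CM|t-s|}
  \qquad\text{for }g\in C_b(\bar\Omega),
\]
so the limit $\mu$ is a weakly continuous curve. Theorem~\ref{thm:main} now
yields \eqref{eq:edi} with $\lambda=0$. Hence $\mu$ has a growth field, and it is
absolutely continuous by Lemma~\ref{lem:ac} below.
\end{proof}

\section{Further proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that the lower limit $L$ is finite and, passing to a subsequence,
that the numbers $\mfD_{\lambda_n}(\mu^n)$ are finite and converge to $L$. Each
$\mu^n$ then has a growth field $w^n$, and the norms $\|w^n\|_{L^2(\mu^n)}$ are
bounded.

Fix $\varphi\in\calT$ and put $\psi:=\partial_t\varphi+\frac12\varphi^2$, which
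is bounded and continuous. We use $\calR_{\lambda_n}\ge\calR_0$, Young's
inequality $\frac12(w^n)^2\ge w^n\varphi-\frac12\varphi^2$ and \eqref{eq:growth}
to obtain
\begin{equation}
  \label{eq:key}
  \mfD_{\lambda_n}(\mu^n)\ \ge\
  \int_0^T\Bigl(S_{\lambda_n}(\mu^n_t)-\int\psi_t\dd\mu^n_t\Bigr)\dd t .
\end{equation}
The masses $\mu^n_s(\bar\Omega)$ converge for almost every $s$, so by
Lemma~\ref{lem:mass} the integrands are bounded below almost everywhere by a
single constant. For almost every $t$ we have
$\int\psi_t\dd\mu^n_t\to\int\psi_t\dd\mu_t$ and, by \eqref{eq:monotone} and the
assumption,
\begin{equation}
  \label{eq:static}
  \liminf_nS_{\lambda_n}(\mu^n_t)
  \ge\sup_{\delta>0}\,\liminf_nS_\delta(\mu^n_t)
  \ge\sup_{\delta>0}S_\delta(\mu_t)=S_0(\mu_t).
\end{equation}
Fatou's lemma therefore turns \eqref{eq:key} into
\[
  -\iint\partial_t\varphi\dd\mu-\frac12\|\varphi\|^2_{L^2(\mu)}
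  \ \le\ L-\int_0^TS_0(\mu_t)\dd t\ =:\ a
  \qquad\text{for all }\varphi\in\calT .
\]
The choice $\varphi=0$ shows that $a\ge0$. Replacing $\varphi$ by $c\varphi$ and
optimizing over $c\in\R$ gives
$|\iint\partial_t\varphi\dd\mu|\le\sqrt{2a}\,\|\varphi\|_{L^2(\mu)}$. By the
Riesz theorem on the closure of $\calT$ in $L^2(\mu)$, there is a
$w\in L^2(\mu)$ that satisfies \eqref{eq:growth} and
$\frac12\|w\|^2_{L^2(\mu)}\le a$. This says that $\mfD_0(\mu)\le L$.
\end{proof}

The theorem is now proved. The remaining lemma only translates the existence of
a growth field into the metric language of Corollary~\ref{cor:solutions}. It is
known \citep[cf.][Theorem~2.2(B)]{Mie25}, and we include a proof for
completeness.

\begin{lemma}[Absolute continuity]
\label{lem:ac}
If a weakly continuous curve $\mu$ has the growth field $w$, then
$\FR(\mu_s,\mu_t)\le\int_s^t\|w_r\|_{L^2_{\mu_r}}\dd r$ for $0\le s\le t\le T$.
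\end{lemma}

\begin{proof}
The signed measures $\mu_t-\mu_s$ and $\int_s^tw_r\mu_r\dd r$ agree on
$C_b(\bar\Omega)$, so they are equal. For a finite Borel partition $(B_i)$ of
$\bar\Omega$, the functions $b_i(r):=\mu_r(B_i)$ are thus absolutely continuous,
with $\dot b_i^2\le b_i\int_{B_i}w_r^2\dd\mu_r$. For $\varepsilon>0$, the
Euclidean curve $r\mapsto(2\sqrt{b_i(r)+\varepsilon})_i$ therefore has speed at
most $\|w_r\|_{L^2_{\mu_r}}$. Letting $\varepsilon\to0$, we get
\[
  4\sum_i\bigl(\sqrt{b_i(t)}-\sqrt{b_i(s)}\bigr)^2
  \le\Bigl(\int_s^t\|w_r\|_{L^2_{\mu_r}}\dd r\Bigr)^2 .
\]
Put $\gamma:=\mu_s+\mu_t$ and $p:=\mathrm{d}\mu_t/\mathrm{d}\gamma\in[0,1]$, and
choose $B_i=\{i\le Np<i+1\}$ for $i=0,\dots,N$. The left-hand side equals
$4\int(\sqrt{p_N}-\sqrt{1-p_N})^2\dd\gamma$, where $p_N$ is the $\gamma$-average
of $p$ on each cell. Since $|p_N-p|\le1/N$ holds $\gamma$-almost everywhere,
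this tends to $\FR^2(\mu_s,\mu_t)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof uses two properties of the approximating systems: the inequality
$\calR_\lambda\ge\calR_0$ and the static implication
\[
  \rho_n\wto\rho,\quad\lambda_n\to0
  \quad\Longrightarrow\quad
  \liminf_nS_{\lambda_n}(\rho_n)\ge S_0(\rho),
\]
which is \eqref{eq:static}. This implication is Theorem~\ref{thm:main} for
constant curves, so every proof has to establish it. The step from constant
curves to arbitrary ones involves neither the kernel nor the energy, and it is
this step that becomes elementary here.

As in \citet{ZM24}, the result is a lower bound. We make no claim about recovery
sequences or about the existence of solutions to \eqref{eq:krr-flow}.

\appendix
\section{Other technical details}

\subsection*{The Wasserstein and Wasserstein-Fisher-Rao geometries}

\citet{ZM24} also construct kernel-approximate Wasserstein and
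Wasserstein-Fisher-Rao systems, but exclude them from their convergence analysis
for technical reasons. Our proof extends to them by a change of notation.

Fix $\alpha,\beta\in\{0,1\}$ and put
$\mathsf D\varphi:=(\alpha\nabla\varphi,\beta\varphi)$. In the definition of
$\calT$, let $g$ now range over $C^1_b(\R^d)$. The action of a curve is
\[
  \mathcal A(\mu):=\inf\Bigl\{\tfrac12\|z\|^2_{L^2(\mu;\R^{d+1})}\ \Big|\
  -\iint\partial_t\varphi\dd\mu=\iint z\cdot\mathsf D\varphi\dd\mu
  \ \text{ for all }\varphi\in\calT\Bigr\}.
\]
For $z=(v,w)$, the constraint is the weak form of
$\dot\mu+\alpha\DIV(v\mu)=\beta w\mu$. The Wasserstein case is
$(\alpha,\beta)=(1,0)$, and the Wasserstein-Fisher-Rao case is $(1,1)$.

\begin{proposition}[$\Gamma$-liminf estimate with transport]
\label{prop:wfr}
Let $S_\lambda:\Mplus\to[0,\infty]$, $\lambda>0$, be any weakly lower
semicontinuous functions that increase to $S_0$ as $\lambda\searrow0$. For
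$\lambda_n$, $\mu^n$ and $\mu$ as in Theorem~\ref{thm:main},
\[
  \liminf_n\Bigl(\mathcal A(\mu^n)+\int_0^TS_{\lambda_n}(\mu^n_t)\dd t\Bigr)
  \ge\mathcal A(\mu)+\int_0^TS_0(\mu_t)\dd t .
\]
\end{proposition}

\begin{proof}
Pass to a subsequence with finite values and finite limit $L$ as before. Choose
admissible fields $z^n=(v^n,w^n)$ with
$\frac12\|z^n\|^2\le\mathcal A(\mu^n)+\frac1n$. The mass of $\mu^n_t$ has the
derivative $\beta\int w^n_t\dd\mu^n_t$, so the estimate of Lemma~\ref{lem:mass}
still holds. Young's inequality gives the lower bound in \eqref{eq:key}, up to
the error $\frac1n$, with
$\psi=\partial_t\varphi+\frac12|\mathsf D\varphi|^2$. By \eqref{eq:static},
Fatou's lemma and scaling,
\[
  \Bigl|\iint\partial_t\varphi\dd\mu\Bigr|
  \le\sqrt{2a}\,\|\mathsf D\varphi\|_{L^2(\mu;\R^{d+1})},
  \qquad a:=L-\int_0^TS_0(\mu_t)\dd t\ge0 .
\]
Hence $\mathsf D\varphi\mapsto-\iint\partial_t\varphi\dd\mu$ is a well-defined
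linear functional of norm at most $\sqrt{2a}$ on a subspace of
$L^2(\mu;\R^{d+1})$. Its Riesz representative is admissible for $\mu$, so
$\mathcal A(\mu)\le a$.
\end{proof}

The primal potentials of the two kernel-approximate systems dominate the
unregularized ones. Their slope terms are sums of expressions
\eqref{eq:monotone}, one for each component of $\mathsf D\xi_\rho$.
Proposition~\ref{prop:wfr} thus gives \eqref{eq:liminf-intro} for both systems
whenever these slope terms are weakly lower semicontinuous.

\begin{example}[Regularized Stein flow of the KL divergence]
Let $\bar\Omega=\R^d$ and $(\alpha,\beta)=(1,0)$, and let the energy be the KL
divergence relative to $\pi=e^{-V}\mathrm{d}x$ with $V\in C^1(\R^d)$. Take a
Mat\'ern kernel, so that $\rkhs=H^s(\R^d)$ with $s>d/2$. For $\lambda\ge0$ and
$\rho\in\Mplus$, define the slope term in dual form,
\[
  S_\lambda(\rho):=\sup_{f\in C_c^\infty(\R^d;\R^d)}
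  \Bigl\{\int\bigl(f\cdot\nabla V-\DIV f-\tfrac12|f|^2\bigr)\dd\rho
  -\tfrac\lambda2\|f\|^2_{\rkhs^d}\Bigr\}.
\]
This extends the operator formula. Indeed, suppose that $\rho$ has a positive
$C^1$ density with $u:=\nabla\log\frac{\mathrm{d}\rho}{\mathrm{d}\pi}\in
L^2_\rho$. After an integration by parts, the terms linear in $f$ equal
$\langle f,u\rangle_{L^2_\rho}$. Since $C_c^\infty$ is dense in $\rkhs$ and in
$L^2_\rho$, the supremum is
$\frac12\langle u,(\K_\rho+\lambda)^{-1}\K_\rho u\rangle_{L^2_\rho}$ for
$\lambda>0$ and $\frac12\|u\|^2_{L^2_\rho}$ for $\lambda=0$.

Each $S_\lambda$ is a supremum of weakly continuous functions of $\rho$, and
exchanging two suprema shows that $S_\lambda\nearrow S_0$. So
Proposition~\ref{prop:wfr} applies with no further assumption.
\end{example}

\subsection*{Other related works}

The flow in the last example is, up to parametrization, the regularized Stein
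flow of \citet{HBSL22}. Finite-particle rates for it are given by \citet{HBBG26}.
Fisher-Rao flows can also be regularized by smoothing the measure inside the
energy or its first variation; see \citet{LSW23} and \citet{LLM26}. For the Stein
flow, \citet{CSW26} study the limit in which the kernel concentrates. In the
limit treated here the kernel and the energy stay fixed, and only the ridge
parameter varies.

\end{document}
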